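# Defending Beacon Services Against Joint Membership Inference Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A genomic Beacon reports whether any member of a private dataset carries a given allele, and it is commonly protected by flipping some responses. Venkatesaramani, Wan, Malin and Vorobeychik minimize flips against an attacker who holds every member's genome, among other candidates, but who scores each genome separately. We ask how many flips are needed when the attacker knows the defense and analyzes the candidates jointly. We answer this asymptotically for $n$ members, $n^{1+\beta}$ candidates ($\beta>0$), and $m=n^\alpha$ independent variants ($\alpha>1$), each with a constant expected number $\lambda$ of carriers among the members. We allow any defense that falsely reports presence on only $o(m)$ queries. Against unbounded attackers, the Beacon must deny all but $o(m)$ alleles. Against low-degree attackers, a standard proxy for efficient ones, the optimal flip rate is the value of a linear program with $r=\lceil(\alpha-1)/\min(\beta,1)\rceil$ moment constraints, provided this ratio is not an integer. For large $\lambda$, the rate is $\Theta_r(\lambda^{\lfloor r/2\rfloor}e^{-\lambda})$. Every defense with a smaller rate is broken in polynomial time, while a simple per-query defense attains the rate and resists all attacks of degree $n^{\varepsilon}$, for some $\varepsilon>0$.

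## 1 Introduction

A Beacon service lets a user ask whether an allele appears in a private collection of genomes. These yes-or-no responses can reveal whether a known genome belongs to the collection [3]. The usual remedy is to flip some of them [4, 5, 6]. Venkatesaramani et al. [1] turned this remedy into an optimization problem: flip as few responses as possible, from yes to no, so that every member passes a likelihood ratio test (LRT).

Their threat model assumes that the attacker's target set contains every member of the Beacon. The assumption serves to ensure that everyone is protected from the LRT, which examines one genome at a time. But an attacker who holds all of these genomes can do more. The Beacon's responses are the outcomes of a group testing experiment on the target set, and the attacker can decode them jointly. This raises the question that we study: *how many responses must a Beacon flip once the attacker makes full use of the target set?*

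We answer it for independent variants of a common frequency, with the numbers of queries and candidates polynomial in the Beacon size. As in [1], we want a yes to be trustworthy, although we permit a vanishing rate of false ones. The answer depends on the attacker's computing power. An unbounded attacker forces the Beacon to deny almost every allele. An attacker limited to low-degree statistics forces a much weaker condition: the probability of a yes must be uncorrelated with the first $r$ powers of the number of carriers. The integer $r$ is determined by the numbers of queries, members and candidates, so the optimal flip rate is a step function of the attacker's resources.

The difference can be large. Suppose that each allele has four carriers in expectation, and that the number of queries is polynomially smaller than both the number of candidates and the squared Beacon size. Then the optimal defense flips about 1.2% of responses against low-degree attackers, and about 98% against unbounded ones. In the first case it reports alleles with a single carrier truthfully, and denies those with unusually *many* carriers.

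Our lower bound comes from a polynomial-time attack that works against every defense, including those that optimize over the whole dataset. Our upper bound is a theorem about low-degree statistics. It is evidence of security against all efficient attackers, but not a proof of it.

## 2 Preliminaries

### 2.1 The Beacon Service

The Beacon holds a set $B$ of $n$ individuals and answers queries about $m$ single nucleotide variants (SNVs). Let $d_{ij}=1$ if individual $i$ carries the minor allele at SNV $j$, and $d_{ij}=0$ otherwise. We take the $d_{ij}$ to be independent Bernoulli variables with mean $p=\lambda/n$, where $\lambda>0$ is a known constant, and we ignore sequencing error. The number of carriers is $K_j=\sum_{i\in B}d_{ij}$. The true response is 1 if $K_j\ge1$, and 0 otherwise.

We write $b_k=\Pr(K_j=k)$. The letter $K$ denotes a Poisson variable with mean $\lambda$, and $\pi_k=\Pr(K=k)$. Limits are taken as $n\to\infty$ unless stated otherwise.

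### 2.2 Defenses and Their Profiles

A *defense* is any randomized algorithm that reads the members' genomes and outputs responses $x\in\{0,1\}^m$. Each response may depend on the entire dataset. The *flip rate* is the expected fraction of incorrect responses. A defense is *sound* if the expected number of flips from 0 to 1 is $o(m)$. This includes every defense that flips only from 1 to 0, as those of [1] do.

We summarize a defense by
$$g_n(k)=\frac1m\sum_{j=1}^m\Pr(x_j=1\mid K_j=k).$$
If $g_n\to g$ pointwise, we call $g$ the *profile* of the defense. Every defense has a profile along a subsequence. Since $b_k\le\lambda^k/k!$, dominated convergence shows that a sound defense has $g(0)=0$ and limiting flip rate $\sum_{k\ge1}\pi_k(1-g(k))$.

## 3 Threat Models

### 3.1 The Target Set

The attacker holds the genomes of a target set $T\supseteq B$ of $N=Mn$ candidates, listed in uniformly random order, where $M\ge2$ is an integer. The $N-n$ non-members are drawn from the same population, independently of everything that the defense sees. The attacker knows the defense and obtains all $m$ responses.

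We assume that, for constants $\alpha>1$ and $\beta>0$,
$$m=n^{\alpha+o(1)},\qquad M=n^{\beta+o(1)}.$$
Put $\mu=\min(\beta,1)$. We assume that $(\alpha-1)/\mu$ is not an integer, and let $r\ge1$ be the integer with
$$(r-1)\mu<\alpha-1<r\mu. \tag{1}$$
For example, $r=1$ when $m$ is polynomially smaller than $\min(N,n^2)$.

### 3.2 Scores and Their Degree

The attacker's data consist of $m$ *columns* $z_j=((d_{ij})_{i\in T},x_j)$. A *score* for candidate $i$ is a real function $f$ of these data. It has *degree at most $D$* if it is a sum of terms that each depend, in an arbitrary way, on at most $D$ columns. This class contains all polynomials of degree $D$ in the genotypes and responses. The LRT statistic has degree 1.

The *advantage* of a nonzero score is
$$\operatorname{Adv}(f)=\frac{\big|\mathbb E[f\mid i\in B]-\mathbb E[f\mid i\notin B]\big|}{\sqrt{\mathbb E f^2}}.$$
Adding a constant does not change the degree. Thus, if all advantages at a given degree vanish, the gap between the mean scores of members and non-members is negligible compared with the score's standard deviation.

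## 4 Privacy and Utility Goals

A defense is *secure against low-degree attacks* if, for every constant $D$, the largest advantage of a score of degree at most $D$ tends to zero. It is *secure against all attacks* if the same holds with no limit on degree. We seek the least flip rate of a sound and secure defense.

**Definition 4.1.** A function $g:\{0,1,2,\dots\}\to[0,1]$ is *$r$-flat* if $\mathbb E[g(K)P(K)]=\mathbb E[g(K)]\,\mathbb E[P(K)]$ for every polynomial $P$ of degree at most $r$. Define
$$c_r(\lambda)=\min\Big\{\sum_{k\ge1}\pi_k(1-g(k)):\ g\text{ is }r\text{-flat and }g(0)=0\Big\}. \tag{2}$$

The minimum exists because the feasible set contains $g\equiv0$ and is compact under pointwise convergence.

**Theorem 4.2.** *In the model of Sections 2 and 3, with $r$ given by (1), the least possible limit inferior of the flip rate of a sound defense is*

1. *$c_r(\lambda)$, if it must be secure against low-degree attacks;*
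2. *$1-e^{-\lambda}$, if it must be secure against all attacks.*

The second rate is that of a Beacon that always answers no. The next proposition describes the first.

**Proposition 4.3.**

(a) *If $\lambda<1$, then $c_r(\lambda)=1-e^{-\lambda}$ for every $r\ge1$.*

(b) *If $\lambda>1$, let $t>\lambda$ be the integer with $\pi_t<\pi_0\le\pi_{t-1}$. For $r=1$, an optimal profile answers yes when $1\le k<t$, answers no when $k=0$ or $k>t$, and answers no at $k=t$ with probability*
$$\theta=\frac{\lambda(\pi_0-\pi_t)}{(t-\lambda)\pi_t}.$$
*As $\lambda\to\infty$, we have $t\sim e\lambda$ and $c_1(\lambda)\sim e^{-\lambda}/(e-1)$.*

(c) *For each fixed $r$, $c_r(\lambda)=\Theta(\lambda^{\lfloor r/2\rfloor}e^{-\lambda})$ as $\lambda\to\infty$.*

The proof is in Appendix A. For $\lambda=4$, part (b) gives $t=9$, $\theta\approx0.31$ and $c_1\approx0.012$, which is the example in the introduction. By part (c), a no from an optimal defense is true with probability of order $\lambda^{-\lfloor r/2\rfloor}$, although the prior probability of absence is only $e^{-\lambda}$.

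We prove Theorem 4.2 by determining which profiles a secure defense can have.

## 5 The Low-Degree Setting

### 5.1 Attacks on Profiles That Are Not Flat

Let $\xi_{ij}=d_{ij}-p$. For $H\subseteq T$, define
$$e_a(H,j)=\sum_{A\subseteq H,\ |A|=a}\ \prod_{i\in A}\xi_{ij}.$$
Then $e_a(B,j)$ is the coefficient of $t^a$ in $(1+(1-p)t)^{K_j}(1-pt)^{n-K_j}$. It is a polynomial in $K_j$ of degree at most $a$, and $|e_a(B,j)|\le(K_j+\lambda)^a$. It converges pointwise to the Charlier polynomial $C_a$, defined by $\sum_aC_a(k)t^a=(1+t)^ke^{-\lambda t}$.

The polynomial $C_a$ has degree $a$, and the generating function gives
$$\mathbb E[C_a(K)C_{a'}(K)]=\mathbf 1\{a=a'\}\,\lambda^a/a!.$$
Hence $g$ is $r$-flat exactly when $\gamma_a:=\mathbb E[g(K)C_a(K)]$ vanishes for $a=1,\dots,r$. By dominated convergence, every defense with profile $g$ satisfies
$$\frac1m\sum_j\mathbb E[x_je_a(B,j)]\to\gamma_a. \tag{3}$$

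The attacker cannot compute $e_a(B,j)$, but has two substitutes. When $\beta<1$, the attacker uses the whole target set, in which the non-members contribute only centered noise:
$$U_i=\frac nm\sum_jx_j\,\xi_{ij}\,e_{a-1}(T\setminus\{i\},j),\qquad f_i=U_i^{\,q}. \tag{4}$$
When $\beta\ge1$, the attacker enumerates the sets $A\subseteq T$ of size $a$:
$$U_A=\frac{n^a}m\sum_jx_j\prod_{i\in A}\xi_{ij},\qquad f_i=\binom{n-1}{a-1}^{-1}\sum_{A\ni i}U_A^{\,q}. \tag{5}$$
Here $q$ is a large even constant. Both scores have degree $q$ and can be computed in polynomial time.

**Theorem 5.1.** *Let $a\ge1$ satisfy $(a-1)\mu<\alpha-1$, and consider any defense whose profile has $\gamma_a\ne0$. For a suitable constant $q$, $\operatorname{Adv}(f_i)=\Omega(\sqrt M)$. Flagging the candidates with $f_i>1/N$ identifies $\Omega(n)$ members in expectation, and with probability $1-O(1/N)$ flags no non-member.*

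The proof is in Appendix B. By (1), the theorem applies to every profile that is not $r$-flat. The attacker can try each $a\le r$, and so needs no knowledge of the defense. In particular, every defense that flips $o(m)$ responses is broken, since it has $\gamma_1=\lambda e^{-\lambda}$.

### 5.2 Defending with a Flat Profile

Let $g$ be $r$-flat, and let $\eta=n^{-\varepsilon}$ with $0<\varepsilon<1/2$. In Appendix C we solve a linear system of size $r+1$ to obtain $g_n:\{0,\dots,n\}\to[\eta,1-\eta]$ such that $|g_n-g|=O(\eta)$ and $g_n(K_j)$ is exactly uncorrelated with $K_j,\dots,K_j^r$.

> **Algorithm 1: Flat Flipping**
>
> **Input:** The members' genomes, the function $g_n$, and a query $j$.
>
> **Output:** A response $x_j$.
>
> If $j$ has been queried before, return the stored response. Otherwise count the carriers $K_j$, independently draw $x_j\sim\text{Bernoulli}(g_n(K_j))$, store it, and return it.

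The algorithm ignores the order of queries and the identity of the user. It therefore serves the batch, authenticated and unauthenticated settings of [1] alike.

**Theorem 5.2.** *Assume (1), and let $g$ be $r$-flat. For every sufficiently small constant $\varepsilon>0$, Flat Flipping has profile $g$ and the following properties for large $n$.*

1. *Every score of degree at most $n^\varepsilon$ has advantage at most $n^{-\varepsilon}$.*
2. *The response vector is exactly independent of the genomes of any $r$ members.*
3. *If $g(0)=0$, an absent allele is reported present with probability $O(n^{-\varepsilon})$.*

The proof is in Appendix C. Property 2 involves no restriction on computation. It defeats every attack that uses only the target's own genome, the responses and independent reference data, including the LRT with a fixed or adaptive threshold.

## 6 The Unbounded Setting

An unbounded attacker can test every possible membership list, and then no finite number of moment conditions helps.

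**Theorem 6.1.** *For any defense with a nonconstant profile, an exhaustive search finds a set of $n$ candidates that contains $\Omega(n)$ members in expectation. Some score has advantage $\Omega(\sqrt M)$.*

The proof is in Appendix D.

*Proof of Theorem 4.2.* Given a sound defense, pass to a subsequence along which its flip rate tends to its limit inferior and it has a profile $g$. Then $g(0)=0$.

If the defense is secure against low-degree attacks, Theorem 5.1 shows that $g$ is $r$-flat, so the rate is at least $c_r(\lambda)$. Theorem 5.2, applied to a minimizer of (2), attains this rate.

If the defense is secure against all attacks, Theorem 6.1 shows that $g$ is constant, and hence zero. The rate is then $1-e^{-\lambda}$, which is attained by always answering no. ∎

## 7 Related Work

**Attacks and Defenses for Beacons:** Shringarpure and Bustamante [3] introduced the LRT attack. Defenses include random flipping and query budgets [4], strategic flipping [5], and differential privacy [6]. The closest work is [1], from which we take the flip objective, the assumption $B\subseteq T$, and the preference for one-sided flips. Its greedy algorithms favor queries that affect many members, as the optimal rule in Proposition 4.3(b) also does. Its approximation guarantee concerns a fixed test. Later work adds masking and attacks based on linkage disequilibrium [2], and studies Bayesian attackers through a game [7]. We know of no earlier determination of the optimal flip rate against joint attacks.

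**Limits of Private Release:** Correlating a candidate's centered record with a release is the idea behind fingerprinting attacks [8, 9]. Our scores are higher-order versions of it. Independence from any $r$ inputs is correlation immunity [10], and the case $r=1$ is the perfect sample privacy of Rassouli et al. [11]. The lower bound in Proposition 4.3(c) is a classical moment-problem argument, used for limited independence in [12]. Ghazi et al. [13] separate computational from statistical differential privacy for a specially constructed task, under cryptographic assumptions.

**Low-Degree Inference:** Coja-Oghlan et al. [14] prove low-degree detection bounds for ordinary group testing. The principle that vanishing low-order correlations make inference hard appears in planted constraint satisfaction [15] and single-index models [16]. In these works the channel is given. Here the defender chooses the responses, and may coordinate them across all tests. Counting degree by samples follows [17]. Lemma C.1 adapts the cumulant method of Schramm and Wein [18], and we prove it with a dual certificate in the manner of Sohn and Wein [19].

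## 8 Discussion and Limitations

In our model, the cost of defending a Beacon against low-degree attackers is set by one integer $r$, which grows as the target set shrinks toward the Beacon. Theorem 5.1 and its proof also hold for $\beta=0$, for example when $N=2n$. Every order $a$ is then allowed. Since polynomials are dense in $L^2$ of the Poisson law, every nonconstant profile is broken in polynomial time. Thus the gap between efficient and unbounded attackers requires a target set polynomially larger than the Beacon.

The results have several limitations. First, low-degree bounds do not imply hardness for all efficient algorithms, and counterexamples exist in other problems [20]. Second, the results are asymptotic, exclude the boundary cases of (1), and assume independent SNVs with a known common frequency. Linkage disequilibrium and frequency errors could undo exact flatness. Third, our security proof needs a false yes rate of order $n^{-\varepsilon}$. The lower bounds cover defenses with no false yes at all, but we have not shown that such defenses attain $c_r(\lambda)$.

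Finally, soundness matters. If both kinds of flip are allowed and counted equally, then for $r\ge2$ and $\lambda\ge1$ no secure defense has a lower limiting flip rate than always answering yes (Appendix A). An unrestricted count of flips is therefore a poor measure of utility in that regime.

## Appendix

## A Proof of Proposition 4.3

Write $h=1-g$, which is $r$-flat exactly when $g$ is.

**(a)** Flatness and $g(0)=0$ give $\sum_{k\ge1}\pi_kg(k)(k-\lambda)=0$. When $\lambda<1$, every factor $k-\lambda$ is positive, so $g\equiv0$.

**(b)** Since $h(0)=1$, the constraint is
$$\sum_{k\ge1}\pi_kh(k)(k-\lambda)=\lambda\pi_0. \tag{6}$$
The integer $t$ exists because $\pi_{\lfloor\lambda\rfloor}>\pi_0$ and $\pi_k$ decreases to zero for $k\ge\lfloor\lambda\rfloor$. The identity $\sum_{k\ge s}\pi_k(k-\lambda)=\lambda\pi_{s-1}$ shows that $\theta\in(0,1]$ and that the stated rule $h^*$ satisfies (6).

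For any feasible $h$, every term of $\sum_{k\ge1}\pi_k(h-h^*)(k)\,(t-k)$ is nonnegative. Adding $\sum_{k\ge1}\pi_k(h-h^*)(k)\,(k-\lambda)=0$ gives
$$(t-\lambda)\sum_{k\ge1}\pi_k(h-h^*)(k)\ge0.$$
Hence $h^*$ is optimal.

The inequalities $\lambda^t/t!<1\le\lambda^{t-1}/(t-1)!$ and Stirling's formula give $t\sim e\lambda$. Beyond $t$, successive weights $\pi_k$ shrink by a factor of at most $\lambda/t\to1/e$. The normalized measure $\pi_kh^*(k)$ on $k\ge1$ therefore has mean $t+O(1)$. By (6), $c_1(\lambda)\,(t-\lambda+O(1))=\lambda\pi_0$, which gives the asymptotic formula.

**(c)** The case $r=1$ follows from (b). Let $r\ge2$ and $\ell=\lfloor r/2\rfloor$. For every polynomial $P$ of degree at most $\ell$, flatness gives
$$\mathbb E[h(K)]\,\mathbb E[P(K)^2]=\mathbb E[h(K)P(K)^2]\ge\pi_0h(0)P(0)^2. \tag{7}$$
Take $P=C_\ell$, for which $|P(0)|=\mathbb E P(K)^2=\lambda^\ell/\ell!$. This yields $c_r(\lambda)\ge\pi_0(\lambda^\ell/\ell!-1)$.

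For the upper bound, let $\lambda$ be large, and put
$$u(k)=(k-\lambda)/\sqrt\lambda,\qquad k^*=\lceil2\lambda\rceil,\qquad I=\{k:|u(k)|\le1\}.$$
Since $u(0)=-\sqrt\lambda$ and $u(k^*)=\sqrt\lambda+O(\lambda^{-1/2})$, we have $u(0)^a+u(k^*)^a=O(\lambda^\ell)$ for $0\le a\le r$. By the central limit theorem, the matrix $(\mathbb E[u(K)^{a+a'}\mathbf 1_I(K)])_{0\le a,a'\le r}$ converges to a positive definite matrix. So there is a polynomial $R$ of degree at most $r$, with coefficients $O(\pi_0\lambda^\ell)$, such that
$$\mathbb E[R(u(K))\,u(K)^a\,\mathbf 1_I(K)]=\pi_0\big(u(0)^a+u(k^*)^a\big),\qquad 0\le a\le r.$$
Let $c=\max_{|u|\le1}|R(u)|=O(\pi_0\lambda^\ell)$, and define
$$h=c+(1-c)\Big(\mathbf 1_{\{0\}}+\frac{\pi_0}{\pi_{k^*}}\mathbf 1_{\{k^*\}}-R(u)\mathbf 1_I\Big).$$
Then $h-c$ is orthogonal to all polynomials of degree at most $r$, and $h(0)=1$. For large $\lambda$, we have $c\le1/2$ and, by Stirling's formula, $\pi_{k^*}\ge\pi_0$. Thus $0\le h\le1$, and $c_r(\lambda)\le\mathbb Eh(K)=c$. ∎

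For the last claim of Section 8, drop the condition $h(0)=1$. The limiting flip rate is then $\mathbb Eh(K)+\pi_0-2\pi_0h(0)$. With $P(k)=1+\lambda-k$, inequality (7) gives $\mathbb Eh(K)\ge(1+\lambda)\pi_0h(0)$. For $\lambda\ge1$ the rate is therefore at least $\pi_0$, which is the rate of always answering yes.

## B Proof of Theorem 5.1

Condition on the positions of the members in $T$. We use Rosenthal's inequality [21]: for $s\ge2$ and i.i.d. centered $W_1,\dots,W_m$,
$$\Big\|\sum_jW_j\Big\|_s\le O_s(1)\big(\sqrt m\,\|W_1\|_2+m^{1/s}\|W_1\|_s\big).$$

**Lemma B.1.** *Let $h_j$ be a fixed function of the genotypes $(d_{ij})_{i\in T}$, the same for every $j$. Let $\bar h_j$ be its conditional expectation given the members' genomes. For any defense, $\mathbb E[x_jh_j]=\mathbb E[x_j\bar h_j]$, and for $s\ge2$,*
$$\Big\|\sum_jx_jh_j\Big\|_s\le m\|\bar h_1\|_1+O_s(1)\big(\sqrt m\,\|h_1\|_2+m^{1/s}\|h_1\|_s\big).$$

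*Proof.* Given the members' genomes and $x$, the variables $h_j-\bar h_j$ are independent and centered. This proves the first claim. By Jensen's inequality, deleting terms from such a sum cannot increase its norm, so
$$\Big\|\sum_jx_j(h_j-\bar h_j)\Big\|_s\le\Big\|\sum_j(h_j-\bar h_j)\Big\|_s.$$
Also $|\sum_jx_j\bar h_j|\le m\|\bar h_1\|_1+\sum_j(|\bar h_j|-\|\bar h_1\|_1)$. Both remaining sums have i.i.d. centered terms. Apply Rosenthal's inequality to each, using the fact that conditional expectation contracts norms. ∎

Fix $\zeta>0$ with $2\zeta<\alpha-1-(a-1)\mu$. Note that $\mathbb E|\xi_{ij}|^s\le2p$ for all $s\ge1$. Below, $s$ is any even constant.

**The case $\beta<1$.** We first claim that $\|e_{a-1}(T\setminus\{i\},j)\|_s=O(M^{(a-1)/2})$. Expand the $s$-th power. A term has nonzero expectation only if each index in it occurs at least twice, so it involves $v\le(a-1)s/2$ distinct indices. There are $O(N^v)$ such terms, each with expectation at most $(2p)^v$ in absolute value. The claim follows from $Np=\lambda M$.

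Apply Lemma B.1 to $h_j=\xi_{ij}e_{a-1}(T\setminus\{i\},j)$. Since $mp\to\infty$, the second term of the bound, multiplied by $n/m$, is
$$O\big(\sqrt{nM^{a-1}/m}\big)=O(n^{-\zeta}).$$
If $i\notin B$, then $\bar h_j=0$. If $i\in B$, then $\bar h_j=\xi_{ij}e_{a-1}(B\setminus\{i\},j)$, so $\|\bar h_j\|_1=O(1/n)$. Hence $\|U_i\|_s=O(n^{-\zeta})$ for non-members and $\|U_i\|_s=O(1)$ for members.

Moreover, $\sum_{i\in B}\xi_{ij}e_{a-1}(B\setminus\{i\},j)=a\,e_a(B,j)$. Averaging over the random order of $T$ and using (3) gives $\mathbb E[U_i\mid i\in B]\to a\gamma_a$.

**The case $\beta\ge1$.** Here $\alpha>a$. Apply Lemma B.1 to $h_j=\prod_{i\in A}\xi_{ij}$, for which $\|h_j\|_s^s\le(2p)^a$. The second term, multiplied by $n^a/m$, is $O(\sqrt{n^a/m})=O(n^{-\zeta})$.

If $A\not\subseteq B$, then $\bar h_j=0$ and $\|U_A\|_s=O(n^{-\zeta})$. If $A\subseteq B$, then $\|\bar h_j\|_1\le(2p)^a$ and $\|U_A\|_s=O(1)$. Averaging over the order of $T$ and using (3) gives $\mathbb E[U_A\mid A\subseteq B]\to a!\,\gamma_a$.

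**Conclusion.** Choose an even $q$ with $N^an^{-\zeta q}=o(N^{-2})$, and take $s=2q$. In both cases, the triangle inequality and Jensen's inequality give
$$\mathbb E[f_i^2\mid i\notin B]=o(N^{-4}),\qquad \mathbb E[f_i^2\mid i\in B]=O(1),\qquad \mathbb E[f_i\mid i\in B]\ge\gamma_a^{\,q}-o(1).$$
Thus $\mathbb Ef_i^2=O(1/M)$, and the advantage is $\Omega(\sqrt M)$. By Markov's inequality and a union bound, some non-member is flagged with probability $O(1/N)$. By the Paley–Zygmund inequality, a member is flagged with probability $\Omega(1)$. ∎

## C Proof of Theorem 5.2

### C.1 Exact Flatness

Let $\bar g=\mathbb Eg(K)$ and $c=2\eta+(1-4\eta)\bar g$. Set $g_n=2\eta+(1-4\eta)g+\delta_n$, where $\delta_n$ is supported on $\{0,\dots,r\}$ and is chosen so that
$$\sum_kb_k\,(g_n(k)-c)\,k^a=0,\qquad 0\le a\le r. \tag{8}$$
Because $g$ is $r$-flat, these equations read
$$\sum_{k\le r}b_k\delta_n(k)k^a=-(1-4\eta)\sum_k(b_k-\pi_k)(g(k)-\bar g)k^a.$$
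Le Cam's inequality $\sum_k|b_k-\pi_k|\le2\lambda^2/n$ and Cauchy–Schwarz show that the right side is $O(n^{-1/2})$. The left side is a Vandermonde system, and $b_0,\dots,b_r$ are bounded away from zero. So $\delta_n=O(n^{-1/2})=o(\eta)$. It follows that $g_n\in[\eta,1-\eta]$ and $|g_n-g|=O(\eta)$. This gives the profile and property 3.

Number the members $1,\dots,n$, and put $\chi(d)=(d-p)/\sqrt{p(1-p)}$. Expand in the orthonormal product basis:
$$g_n(K_j)-c=\sum_{A\subseteq[n]}\hat g_A\prod_{i\in A}\chi(d_{ij}).$$
By symmetry, $\hat g_A$ depends only on $|A|$, and it is proportional to $\mathbb E[(g_n(K_j)-c)\,e_{|A|}(B,j)]$. By (8), it vanishes for $|A|\le r$. So $x_j$ is independent of any $r$ members' genotypes at $j$. Independence across SNVs gives property 2.

Put $w_A=\hat g_A^2/(c(1-c))$. Since $g_n(K_j)\in[0,1]$ has mean $c$, Parseval's identity gives $\sum_Aw_A\le1$.

### C.2 A Cumulant Bound

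We use the following standard facts. Joint cumulants are multilinear. Those of order at least two are unchanged by adding constants, and vanish if their arguments split into two independent groups. They satisfy
$$\kappa(V_0,\dots,V_t)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{C\in\mathcal P}\mathbb E\prod_{u\in C}V_u, \tag{9}$$
where $\mathcal P$ ranges over the partitions of $\{0,\dots,t\}$, and
$$\operatorname{Cov}\Big(s,\prod_{j\in I}V_j\Big)=\sum_{\emptyset\ne J\subseteq I}\kappa\big(s,(V_j)_{j\in J}\big)\ \mathbb E\prod_{j\in I\setminus J}V_j. \tag{10}$$

**Lemma C.1.** *Let $\sigma$ be a random variable with finite range, and let $s=s(\sigma)$. Given $\sigma$, let $z_1,\dots,z_m$ be independent, each with density $1+\Delta_\sigma\ge\eta>0$ with respect to a law $Q$ on a finite set. For fixed $z_1,\dots,z_t$, let $\kappa_t(z_1,\dots,z_t)$ be the joint cumulant, over $\sigma$, of $s,\Delta_\sigma(z_1),\dots,\Delta_\sigma(z_t)$. Then every $f$ of degree at most $D\le m$ satisfies*
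$$\operatorname{Cov}(s,f)^2\le\mathbb Ef^2\cdot\sum_{t=1}^D\binom mt\eta^{-t}\,\|\kappa_t\|_{L^2(Q^t)}^2.$$

*Proof.* Write $V_j=1+\Delta_\sigma(z_j)$ and $\kappa_J=\kappa_{|J|}((z_j)_{j\in J})$. Each $\Delta_\sigma$ has $Q$-mean zero. By multilinearity, $\kappa_J$ has $Q$-mean zero in each argument. Define
$$W=\sum_{J\subseteq[m],\ 1\le|J|\le D}\frac{\kappa_J}{\prod_{j\in J}V_j}.$$
Given $\sigma$, integrating the $J$-term over any one $z_j$ with $j\in J$ gives zero. The terms are therefore orthogonal. The $J$-term has second moment at most $\eta^{-|J|}\|\kappa_J\|^2$, so $\mathbb EW^2$ is at most the sum in the lemma.

Now let $f$ depend only on the columns in a set $I$ with $|I|\le D$. Terms with $J\not\subseteq I$ contribute nothing to $\mathbb E[Wf]$. By (10),
$$\mathbb E[Wf]=\mathbb E_{Q^I}\Big[f\sum_{\emptyset\ne J\subseteq I}\kappa_J\ \mathbb E_\sigma\prod_{j\in I\setminus J}V_j\Big]=\mathbb E_{Q^I}\Big[f\operatorname{Cov}_\sigma\Big(s,\prod_{j\in I}V_j\Big)\Big]=\operatorname{Cov}(s,f).$$
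By linearity, this holds for every $f$ of degree at most $D$. Cauchy–Schwarz completes the proof. ∎

### C.3 Applying the Bound

We first give the attacker extra information. Arrange the candidates in $n$ groups of size $M$, indexed by $(i,u)\in[n]\times[M]$. Let the members be $(i,\sigma_i)$, where $\sigma$ is uniform on $[M]^n$. The target is $(1,1)$, and $s=\mathbf 1\{\sigma_1=1\}$ has mean $\rho=1/M$.

Uniformly permuting the other candidates recovers the original model. Averaging a score over these permutations preserves its degree bound and its two conditional means, and does not increase its second moment. It thus suffices to prove property 1 in the grouped model.

Let $Q$ be the law of a column $z=(d,x)$ in which $x\sim\text{Bernoulli}(c)$ is independent of the genotypes. Given $\sigma$, a column has density $g_n/c$ at $x=1$ and $(1-g_n)/(1-c)$ at $x=0$, with $g_n$ evaluated at the members' carrier count. Both values are at least $\eta$. The density equals $1+\sum_{|A|>r}\Delta_{\sigma,A}$, where
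$$\Delta_{\sigma,A}(z)=\frac{x-c}{c(1-c)}\ \hat g_A\prod_{i\in A}\chi(d_{(i,\sigma_i)}).$$
These functions satisfy
$$\langle\Delta_{\sigma,A},\Delta_{\sigma',A'}\rangle_Q=w_A\,\mathbf 1\{A=A',\ \sigma_A=\sigma'_A\}. \tag{11}$$

By multilinearity, $\kappa_t$ is a sum over tuples $(A_1,\dots,A_t)$ of the cumulants of $s,\Delta_{\sigma,A_1}(z_1),\dots,\Delta_{\sigma,A_t}(z_t)$. By (11), these summands are orthogonal in $L^2(Q^t)$. Since the $\sigma_i$ are independent, a summand vanishes unless the intersection graph of $\{1\},A_1,\dots,A_t$ is connected. Call such tuples *connected*, and write $V=\{1\}\cup A_1\cup\dots\cup A_t$.

Expand one summand by (9). For a fixed partition, different blocks involve different columns, so the norm of the product is the product of the norms. Introducing an independent copy $\sigma'$ and using (11), a block $C$ not containing $s$ has squared norm
$$\rho^{|\bigcup_{u\in C}A_u|}\prod_{u\in C}w_{A_u}.$$
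The block containing $s$, whose other indices form a set $C$, has squared norm
$$\rho^2\rho^{|\bigcup_{u\in C}A_u\setminus\{1\}|}\prod_{u\in C}w_{A_u}.$$
The product of these squared norms is at most $\rho^2\rho^{|V|-1}\prod_uw_{A_u}$. The absolute values of the coefficients in (9) sum to at most $(t+1)^{t+1}$, which bounds the number of ordered partitions. Therefore
$$\|\kappa_t\|^2\le\rho^2(t+1)^{2t+2}\sum_{\text{connected}}\rho^{|V|-1}\prod_{u=1}^tw_{A_u}. \tag{12}$$

Let $D=\lfloor n^\varepsilon\rfloor$. Choose a constant integer $\ell$ with $m\rho^\ell\le1/n$ for large $n$, and put $v=\ell D$, so that $v\le n/2$ for large $n$. Since $\sum_Aw_A\le1$, the tuples with $|V|>\ell t$ contribute at most $\rho^{\ell t}$ to the sum in (12).

Every other connected tuple has $|V|\le v$. It can be reordered so that each $A_u$ meets $\{1\}\cup A_1\cup\dots\cup A_{u-1}$. Summing over one set at a time, starting with the last, these tuples contribute at most $t!\,\Phi^t$, where
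$$\Phi=\max_{|V'|\le v}\ \sum_{A:\ |A|\le v,\ A\cap V'\ne\emptyset}w_A\,\rho^{|A\setminus V'|}.$$
The weights depend only on $|A|$ and sum to at most one. So it suffices to bound $\mathbb E[\mathbf 1\{A\cap V'\ne\emptyset\}\rho^{|A\setminus V'|}]$ for a uniformly random set $A$ of fixed size $a$, with $r<a\le v$.

Draw the elements of $A$ in order. By symmetry and a union bound, we may require the first to lie in $V'$, at the cost of a factor $a$. This has probability at most $v/n$. Each of the next $r$ elements lies in $V'$ with conditional probability at most $2v/n$, and otherwise contributes a factor $\rho$. Hence
$$\Phi\le\frac{v^2}n\Big(\rho+\frac{2v}n\Big)^r\le n^{-1-r\mu+(r+2)\varepsilon+o(1)}.$$

Finally, $\operatorname{Cov}(s,f)=\rho(1-\rho)(\mathbb E[f\mid s=1]-\mathbb E[f\mid s=0])$, and $\rho\le1/2$. We combine Lemma C.1 and (12) with the bounds $\binom mt\le m^t/t!$ and $(t+1)^{2t+2}\le(2D)^{4t}$ to get
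$$\operatorname{Adv}(f)^2\le4\sum_{t=1}^D\Big[(2D)^4\,\eta^{-1}\,m\,(\rho^\ell+\Phi)\Big]^t.$$
The bracket is at most $n^{(r+7)\varepsilon+o(1)}(n^{-1}+n^{\alpha-1-r\mu})$. By (1), this is at most $n^{-3\varepsilon}$ when $\varepsilon$ is small enough. Thus $\operatorname{Adv}(f)\le n^{-\varepsilon}$ for large $n$. ∎

## D Proof of Theorem 6.1

Since $g$ is nonconstant, some $k$ satisfies $\gamma:=\pi_k(g(k)-\mathbb Eg(K))\ne0$. For $H\subseteq T$, let $K_j(H)=\sum_{i\in H}d_{ij}$. For $|H|=n$, define
$$U(H)=\frac1m\sum_jx_j\big(\mathbf 1\{K_j(H)=k\}-b_k\big).$$
The attacker outputs a uniformly random maximizer $\hat H$ of $|U(H)|$. We have $\mathbb EU(B)\to\gamma$ and $|U(B)|\le1$. So $|U(B)|\ge|\gamma|/2$ with probability at least $|\gamma|/2-o(1)$.

Put $\tau=|\gamma|/(12\lambda)$. By a Chernoff bound, with probability $1-o(1)$ every member carries at most $2mp$ alleles. Condition on the members' positions, on genomes with this property, and on $x$. Fix $H$ with $|H\cap B|\le\tau n$.

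At most $2\tau\lambda m$ SNVs have $K_j(H\cap B)\ge1$. At every other SNV, the conditional law of $K_j(H)$ is within total variation distance $|H\cap B|\,p\le\tau\lambda$ of $\text{Bin}(n,p)$. The conditional mean of $U(H)$ therefore has absolute value at most $3\tau\lambda=|\gamma|/4$. The summands are conditionally independent, so Hoeffding's inequality gives
$$\Pr\big(|U(H)|\ge|\gamma|/2\big)\le2e^{-m\gamma^2/8}.$$
There are at most $N^n$ sets $H$, and $n\log N=o(m)$. With probability $1-o(1)$, no set with $|H\cap B|\le\tau n$ reaches $|\gamma|/2$. Hence $|\hat H\cap B|>\tau n$ with probability at least $|\gamma|/2-o(1)$.

Let $f_i$ be the conditional probability, given the data, that $i\in\hat H$. By symmetry,
$$\mathbb E[f_i\mid i\in B]=\Omega(1),\qquad \mathbb E[f_i\mid i\notin B]\le\frac1{M-1},\qquad \mathbb Ef_i^2\le\mathbb Ef_i=\frac1M.$$
Since $M\to\infty$, the advantage is $\Omega(\sqrt M)$. ∎
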